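# The cost in trial measures of changing the loss aversion in gain–loss risk limits

Claude

*Autonomous unpublished manuscript*

**Abstract** A gain–loss risk limit consists of a loss aversion parameter $\lambda>1$ and $d$ trial measures with floors. We ask how many trial measures are needed to produce the same prices for all claims with another loss aversion $\mu\ge1$. Consider a single stock that moves on every branch of a $T$-period tree with $b$ branches per node. For strictly positive trial measures and finite prices, we show that $b^T2^{d(b+O(\log b))}$ measures suffice for every $\mu$, including the Carr–Geman–Madan case $\mu=1$. We then show that the exponent cannot be improved. For large $b$, $T\ge2$, $d\le b^{T-3/2}$, zero floors and almost every choice of martingale trial measures, $b^T2^{(1-o(1))db}$ measures are necessary for every $\mu\ne\lambda$, however close to $\lambda$. For a single uniform martingale trial measure, the exponent stays close to $b$ when a small fixed pricing error is allowed.

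**Keywords** Incomplete markets · Acceptability · Gain–loss ratio · Trial measures · Extended formulation · Lower bound

## 1 Introduction

This paper measures how much loss aversion adds to the pricing of contingent claims by acceptability. In an incomplete market the no-arbitrage bounds are often too wide to be useful, and two well-known proposals narrow them. Carr et al. (2001) accept a hedged position if its expectation under each of finitely many trial measures reaches a given floor. Larsen et al. (2005) carried this criterion to continuous trading. Bernardo and Ledoit (2000) use one measure and require expected gains to be at least $\lambda$ times expected losses.

Pınar (2011) combined the two proposals. Under each of $d$ trial measures, expected gains less $\lambda$ times expected losses must reach a floor. He characterized the acceptable positions on a finite scenario tree, priced claims by linear programming, and recovered the Carr–Geman–Madan criterion at $\lambda=1$. One may hope to strengthen this by a converse, in which the loss aversion is removed, or changed, at the cost of a few more trial measures. We determine how far such a converse can go.

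Earlier work on the gain–loss criterion concerns its computation (Longarela 2002; Pınar et al. 2010) and its duality theory (Biagini and Pınar 2013). We know of no work on the number of measures needed to reproduce it, but two standard arguments give first estimates. Suppose that there are $n$ states and $m$ independent trading opportunities. The representation by generalized scenarios (Artzner et al. 1999) removes the loss aversion with $d2^n$ measures, a number doubly exponential in the horizon. In the other direction, one can count faces, as is done for extended formulations of polyhedra (Goemans 2015). This gives a lower bound of roughly $2^{n/m}$. It does not grow with $d$, and it applies only when the new loss aversion is one.

In the present paper we improve both estimates until their exponents meet. The upper bound uses the holdings of the last trading period as auxiliary variables, which share out the floors among small groups of states. For fixed branching and fixed $d$, the number of measures becomes linear in $n$. The lower bound has exponent close to $dn/(m+d)$. It holds in any sufficiently incomplete finite market, for zero floors, almost all martingale trial measures, and every new loss aversion $\mu\neq\lambda$. In the range where the bounds meet, the smallest change in loss aversion therefore costs as much, to first order in the exponent, as removing it.

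The lower bound borrows three ideas. Factoring slacks is due to Yannakakis (1991). Parameter counts for generic extended formulations appear in Fiorini et al. (2012) and Padrol (2016). Our obstruction, that a generic subspace lies in no low-dimensional space spanned by sparse vectors, is a statement about the outer dimension of Paturi and Pudlák (2006); see also Dvir et al. (2019). The new step is to extract such a space from a risk limit with the wrong loss aversion.

Section 2 fixes notation and Sect. 3 states the main result. The upper bound is proved in Sect. 4, and the lower bound in Sects. 5 and 6. Section 7 treats approximate prices, Sect. 8 gives examples, and Sect. 9 concludes. Standard tools are stated in the Appendix.

## 2 Preliminaries

Let $\Omega$ be the set of leaves of a finite scenario tree, and let $n=|\Omega|$. Positions and measures are vectors in $\mathbb R^\Omega$, and $e_\omega$ is a unit vector. Products and inequalities are taken coordinatewise. Logarithms are to base 2.

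Prices are discounted. The terminal gains $\sum_t\pi_t(S_{t+1}-S_t)$ of adapted strategies form a subspace $\mathcal G$, of dimension $m\ge1$. Put $\mathcal M=\mathcal G^\perp$. The martingale measures are the probability vectors in $\mathcal M$.

Let $U_\lambda(x)=x_+-\lambda x_-=\min(x,\lambda x)$. For $q\ge0$ we have

$$yx\ge qU_\lambda(x)\quad\text{whenever } q\le y\le\lambda q. \tag{1}$$

A *risk system* $\Sigma=(\lambda;P^1,\dots,P^d;f^1,\dots,f^d)$ consists of a loss aversion $\lambda\ge1$, trial probability measures $P^i$ and real floors $f^i$. Normalization of the $P^i$ is immaterial, since a measure and its floor can be scaled together. We write $P_\alpha=\sum_i\alpha_iP^i$. The positions that can be traded to acceptability form the polyhedron

$$\mathcal A=\{X:\ \exists G\in\mathcal G,\ \ \langle P^i,U_\lambda(X+G)\rangle\ge f^i\ \ \forall i\}.$$

A claim is any $C\in\mathbb R^\Omega$, and may depend on the whole path. Its writer needs the capital $\xi(C)=\inf\{x:x-C\in\mathcal A\}$. We call $\Sigma$ *proper* if $\xi(0)>-\infty$. In that case $\xi$ is finite, the seller's price is $p(C)=\xi(C)-\xi(0)$, and the buyer's price is $-p(-C)$. These definitions follow inequalities (1) and (10) of Pınar (2011). His pricing program, obtained by linear programming duality, is

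$$\xi(C)=\max\Big\{\langle Q,C\rangle+\sum_i\alpha_if^i:\ Q\in\mathcal M,\ \langle Q,1\rangle=1,\ \alpha\ge0,\ P_\alpha\le Q\le\lambda P_\alpha\Big\}. \tag{2}$$

**Definition 1** Two proper systems are *equivalent* if they give the same seller's price to every claim. For $\mu\ge1$, let $N_\mu(\Sigma)$ be the least number of trial measures in a system with loss aversion $\mu$ that is equivalent to $\Sigma$.

Throughout, $\Sigma$ has $\lambda>1$. The competing system is written $\Sigma'=(\mu;R^1,\dots,R^N;g^1,\dots,g^N)$. Its floors are arbitrary, and its measures need not be strictly positive or martingale measures. Since $\mathcal A=\{X:\xi(-X)\le0\}$, equivalence means that $\mathcal A'=\mathcal A+c$ for a constant $c$. Put

$$F_j(Z)=\langle R^j,U_\mu(Z)\rangle-g^j,\qquad \mathcal Z=\{Z:F_j(Z)\ge0\ \ \forall j\}.$$

Then $\mathcal Z$ is convex and $\mathcal A'=\mathcal Z+\mathcal G$.

**Lemma 1** *If $Z^0$ minimizes $\langle y,\cdot\rangle$ over $\mathcal Z$, there is $\beta\ge0$ such that $R_\beta\le y\le\mu R_\beta$ and, for all $Z$,*

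$$\langle y,Z-Z^0\rangle=\sum_j\beta_jF_j(Z)+\sum_{\nu\in\Omega}\big[y_\nu Z_\nu-R_\beta(\nu)U_\mu(Z_\nu)\big]. \tag{3}$$

*For $Z\in\mathcal Z$ every term on the right is non-negative.*

*Proof* Minimize $\langle y,Z\rangle$ subject to $t\le Z$, $t\le\mu Z$ and $\langle R^j,t\rangle\ge g^j$. Optimal multipliers $a,a',\beta\ge0$ satisfy $y=a+\mu a'$, $R_\beta=a+a'$ and $\sum_j\beta_jg^j=\langle y,Z^0\rangle$. This gives the bounds on $y$ and the identity. The brackets are non-negative by (1). □

## 3 The main result

Call a market a *regular $(b,T)$-tree* if it has one stock and $T$ periods, every non-leaf node has $b\ge2$ children, and the discounted stock price changes along every branch. "Almost every" refers to Lebesgue measure on the set of $d$-tuples of strictly positive martingale measures.

**Theorem 1** *Consider an arbitrage-free regular $(b,T)$-tree with $b\ge2^{15}$ and $T\ge2$, and let $1\le d\le b^{T-3/2}$. For almost every $d$-tuple of strictly positive martingale trial measures, and for every one if $d=1$, the system $\Sigma$ with zero floors satisfies*

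$$\Big|\log\frac{N_\mu(\Sigma)}{b^T}-db\Big|\le5d\sqrt{b\log b}$$

*for all $\lambda>1$ and all $\mu\ge1$ with $\mu\ne\lambda$.*

We have not optimized the constants. Each half of the theorem holds in greater generality.

**Theorem 2** *On a regular $(b,T)$-tree, let $\Sigma$ be a proper system with $d$ strictly positive trial measures and arbitrary floors. For every $\mu\ge1$,*

$$N_\mu(\Sigma)\le\Big\lceil\frac{b^{T-1}}d\Big\rceil\binom{db+d}{d+1}2^{db}.$$

**Theorem 3** *Consider any finite arbitrage-free market, with any number of securities and $m\ge1$. Suppose that $\kappa=n/(m+d)\ge2^{14}$, and put $\delta=\sqrt{\log(e\kappa)/\kappa}$. For almost every $d$-tuple of strictly positive martingale trial measures, and for every one if $d=1$, the system $\Sigma$ with zero floors satisfies*

$$N_\mu(\Sigma)\ge n\,2^{(1-4\delta)d\kappa}$$

*for all $\lambda>1$ and all $\mu\ge1$ with $\mu\ne\lambda$.*

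*Proof of Theorem 1* The one-step gains at different nodes are non-zero and orthogonal under any strictly positive martingale measure. Hence $n=b^T$ and $m=(b^T-1)/(b-1)$, which gives $b-2\sqrt b\le\kappa\le b$. The lower estimate follows from Theorem 3, because

$$2\sqrt b+4\sqrt{b\log(eb)}\le5\sqrt{b\log b}.$$

The upper estimate follows from Theorem 2 and $\binom{db+d}{d+1}\le(e(b+1))^{d+1}$. □

The number of original measures matters greatly. For fixed $b$, Theorem 2 turns the Bernardo–Ledoit rule into a Carr–Geman–Madan rule with $O(n)$ measures. For $b\ge2^{16}$ and $d=b^{T-1}$, Theorem 3 gives systems that need at least $2^{n/3}$.

## 4 Replacing loss aversion by trading

*Proof of Theorem 2* There are $M=b^{T-1}$ nodes at time $T-1$. For each such node $v$, let $\Gamma_v$ equal $S_T-S_{T-1}$ on the children of $v$ and zero elsewhere. The supports of these vectors partition $\Omega$. Let $\mathcal G_T\subset\mathcal G$ be their span. Split the $M$ nodes into $K=\lceil M/d\rceil$ groups of at most $d$ nodes, and let $\Omega_l$ be the set of leaves below group $l$.

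We first eliminate the last-period holdings. Consider the pointed cone of pairs $(y,\alpha)\in\mathbb R^{\Omega_l}\times\mathbb R^d$ satisfying

$$\alpha\ge0,\qquad P_\alpha\le y\le\lambda P_\alpha\ \text{ on }\Omega_l,\qquad\langle y,\Gamma_v\rangle=0\ \text{ for }v\text{ in group }l.$$

Let $\mathcal E_l$ contain one generator of each extreme ray, with $y$ extended by zero to $\Omega$. Every generator has $\alpha\ne0$, hence $P_\alpha>0$. At most one of the two bounds at a leaf is therefore tight. If the group has $h$ nodes, a ray is determined by the $h$ equations and $hb+d-h-1$ tight inequalities. Thus

$$|\mathcal E_l|\le\binom{hb+d}{h+1}2^{hb}\le\binom{db+d}{d+1}2^{db}. \tag{4}$$

Given $Z$ and $u\in\mathbb R^d$, Farkas' lemma shows that some $\Gamma\in\mathcal G_T$ satisfies

$$\langle P^i1_{\Omega_l},U_\lambda(Z+\Gamma)\rangle\ge u_i\quad\forall i$$

if and only if $\langle y,Z\rangle\ge\langle\alpha,u\rangle$ for all $(y,\alpha)\in\mathcal E_l$. Different groups use different holdings. Put

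$$\mathcal U=\Big\{(u^1,\dots,u^K)\in(\mathbb R^d)^K:\ \sum_lu^l=0\Big\}.$$

It follows that $X\in\mathcal A$ if and only if some $Z\in X+\mathcal G$ and $u\in\mathcal U$ satisfy

$$\langle y,Z\rangle-\langle\alpha,u^l\rangle\ge\langle\alpha,f\rangle/K\qquad\forall l,\ \forall(y,\alpha)\in\mathcal E_l. \tag{5}$$

Adding an element of $\mathcal G_T$ to $Z$ does not affect (5). We now use these idle holdings to represent $u$. Define $L_0:\mathbb R^\Omega\to\mathcal U$ by

$$(L_0Z)^l_i=\langle P^i1_{\Omega_l}-P^i/K,\ Z\rangle.$$

With $u=L_0Z$, the left side of (5) is linear in $Z$, with coefficient vector

$$y-P_\alpha1_{\Omega_l}+P_\alpha/K\ \ge\ P_\alpha/K\ >0.$$

These finitely many vectors remain strictly positive if $L_0$ is replaced by a nearby linear map $L:\mathbb R^\Omega\to\mathcal U$. The dimension of $\mathcal U$ is $m'=d(K-1)\le M-1$. Choose $L$ so that any $m'$ of the vectors $L\Gamma_v$ form a basis of $\mathcal U$.

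Then $L(\mathcal G_T)=\mathcal U$. Moreover, each $L\Gamma_v$ is a combination of the others. A generic element $\Gamma^*$ of $\mathcal G_T\cap\ker L$ therefore involves every $\Gamma_v$, and has no zero entry.

Substitute $u=LZ$ in (5), and write the resulting inequalities as $\langle R^j,Z\rangle\ge g^j$, where $R^j>0$. As $\Gamma$ ranges over $\mathcal G_T$, the value $\langle y,Z+\Gamma\rangle$ stays fixed while $L(Z+\Gamma)$ ranges over all of $\mathcal U$. Hence the system $(1;R^j;g^j)$ has acceptance set $\mathcal A$. It has at least one measure because $\Sigma$ is proper. By (4), this proves the theorem for $\mu=1$.

For general $\mu$, let $\tilde R^j$ equal $R^j$ on $\{\Gamma^*>0\}$ and $R^j/\mu$ on $\{\Gamma^*<0\}$. By (1), $\langle\tilde R^j,U_\mu(Z)\rangle\le\langle R^j,Z\rangle$ for all $Z$. Conversely, $\langle R^j,\Gamma^*\rangle=0$, and $Z+t\Gamma^*$ has the signs of $\Gamma^*$ for large $t$. For such $t$,

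$$\langle\tilde R^j,U_\mu(Z+t\Gamma^*)\rangle=\langle R^j,Z\rangle\quad\forall j.$$

So $(\mu;\tilde R^j;g^j)$ also has acceptance set $\mathcal A$. □

## 5 Extreme pricing measures

From now on the $P^i$ are strictly positive martingale measures and the floors of $\Sigma$ are zero. Such a system is proper. Put $k=m+d$ and $\mathbf P_\omega=(P^1_\omega,\dots,P^d_\omega)$.

Call $B\subset\Omega$ a *basis* if restriction from $\mathcal M$ to $\mathbb R^{\Omega\setminus B}$ is bijective. Then $|B|=m$. A *pattern* is a vector $s\in\{+,-\}^{\Omega\setminus B}$, and we identify signs with $\pm1$. Let $y(\alpha,s)$ be the element of $\mathcal M$ that equals $P_\alpha$ where $s=+$ and $\lambda P_\alpha$ where $s=-$.

A non-zero $\alpha\ge0$ is *feasible* for $s$ if $P_\alpha\le y(\alpha,s)\le\lambda P_\alpha$ on all of $\Omega$. In that case (1) gives

$$\langle y(\alpha,s),X\rangle\ge0\qquad\forall X\in\mathcal A. \tag{6}$$

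A pattern is *admissible* if its feasible vectors span $\mathbb R^d$. The next lemma is a variant of the fact that central sections of a cube have many vertices; compare Bárány and Lovász (1982).

**Lemma 2** *Some basis has at least $2^{n-m}/\binom nm$ admissible patterns.*

*Proof* For each inadmissible pair $(B,s)$, the feasible vectors lie in a proper subspace. Choose $\alpha>0$ outside these finitely many subspaces, and put $q=P_\alpha\in\mathcal M$.

Let $\bar e_\omega$ be the class of $e_\omega/q_\omega$ in $\mathbb R^\Omega/\mathcal G$, whose dual space is $\mathcal M$. Let $\mathcal C$ be the convex hull of the vectors $\pm\bar e_\omega$. For a basis $B$, the $2^{n-m}$ simplices

$$\Delta(B,s)=\operatorname{co}\big(\{0\}\cup\{s_\omega\bar e_\omega:\omega\notin B\}\big)\subset\mathcal C$$

have disjoint interiors and a common volume $V_B>0$.

For $x\in\mathcal C$, minimize $\sum_\omega(t^+_\omega+t^-_\omega)$ over $t^\pm\ge0$ with $\sum_\omega(t^+_\omega-t^-_\omega)\bar e_\omega=x$. The value is at most one. A set of basic columns that is both primal and dual feasible gives a pair $(B,s)$ with $x\in\Delta(B,s)$. It also gives $\eta\in\mathcal M$ with $|\eta|\le q$ and $\eta=sq$ off $B$. Then

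$$y(\alpha,s)=\tfrac12\big((\lambda+1)q-(\lambda-1)\eta\big)$$

lies between $q$ and $\lambda q$. By the choice of $\alpha$, the pair $(B,s)$ is admissible.

The admissible simplices therefore cover $\mathcal C$. Since $\operatorname{vol}\mathcal C\ge2^{n-m}\max_BV_B$, there are at least $2^{n-m}$ of them. There are at most $\binom nm$ bases. □

**Lemma 3** *Almost every tuple $(P^1,\dots,P^d)$, and every one if $d=1$, has the following properties for every basis $B$.*

G1 *Any $d$ of the vectors $\mathbf P_\omega$, $\omega\notin B$, are linearly independent.*

G2 *Let $H\subset\Omega\setminus B$ and $|H|>k$. If at most $k$ vectors in $\mathbb R^H$ span a space containing all $P^i|_H$, then one of them has at least $d(|H|-k)/k$ non-zero entries.*

*Proof* Restriction maps $\mathcal M^d$ linearly onto $\mathbb R^{d\times H}$ for every $H\subset\Omega\setminus B$, so preimages of null sets are null. Failure of G1 is the vanishing of a determinant.

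If G2 fails, the matrix with rows $P^i|_H$ equals $AV$, where $A$ is $d\times k$ and $V$ has fewer than $d(|H|-k)$ non-zero entries. For each support of $V$, these products form a polynomial image of a space of dimension less than $d|H|$. They are thus a null set.

Both properties are unchanged when the $P^i$ are rescaled, so the conclusion passes to probability measures. If $d=1$, both follow from $P^1>0$, since the supports in G2 must cover $H$. □

In the rest of this section and in Sect. 6 we assume G1, G2 and $\kappa=n/k\ge2^{14}$. Then $\delta\le1/30$. Put

$$E=k\log(e\kappa)=\delta^2n,$$

so that $k\le E$ and $\sum_{j\le k}\binom nj\le2^E$. Fix the basis $B$ of Lemma 2.

**Lemma 4** *There are a set $D\subset\Omega\setminus B$ of $d+1$ states, a position $X^0$ with support $D$, and a family $\mathcal S$ of admissible patterns with the following properties, where $H=\Omega\setminus(B\cup D)$.*

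1. *$\langle P^i,U_\lambda(X^0)\rangle=0$ for all $i$, and each $s\in\mathcal S$ has the signs of $X^0$ on $D$.*
2. *$|\mathcal S|\ge2^{|H|-2E}$.*
3. *There is $H_1\subset H$ with $|H\setminus H_1|\le10E$ such that $\mathcal S$ realizes all four sign combinations on every pair of states in $H_1$.*

*Proof* There are at least $2^{n-m-E}\ge2\cdot2^E$ admissible patterns. By the cell count in the Appendix, at most $2^E$ patterns admit a vector $a$ with $s_\omega\langle a,\mathbf P_\omega\rangle>0$ for all $\omega\notin B$. Discard them.

For each remaining pattern, zero lies in the convex hull of the $s_\omega\mathbf P_\omega$. By Carathéodory's theorem and G1,

$$\sum_{\nu\in D}\gamma_\nu s_\nu\mathbf P_\nu=0$$

for some set $D$ of exactly $d+1$ states and some $\gamma_\nu>0$. Given $D$, the linear dependence is unique up to scale. Hence there are at most $2\cdot2^E$ possibilities for $(D,s|_D)$. The most frequent one is shared by at least $2^{n-m-2E-2}\ge2^{|H|-2E}$ patterns. Let these form $\mathcal S$, and define $X^0$ on $D$ by $U_\lambda(X^0_\nu)=\gamma_\nu s_\nu$.

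Finally, take a maximal family of disjoint pairs in $H$ on which some sign combination is missing. If it has $t$ pairs, then $|\mathcal S|\le(3/4)^t2^{|H|}$, so $t\le5E$. Remove these pairs to obtain $H_1$. □

## 6 The lower bound

We now examine how a competing system hedges small perturbations of $X^0$.

**Proposition 1** *Let $\Sigma'$ be equivalent to $\Sigma$. There are a set $H_2\subset H_1$ with $|H_1\setminus H_2|\le2k$, a vector $\theta\in\{1,\mu\}^{H_2}$, and at most $N+n$ pairs $(w_j^+,w_j^-)$ of non-negative vectors in $\mathbb R^{H_2}$ with the following properties.*

1. *The vectors $v_j=\theta w_j^++w_j^-$ span a space of dimension at most $k$.*
2. *Say that $j$ matches $s$ if $w_j^{s_\omega}(\omega)=0$ for all $\omega\in H_2$. For every $s\in\mathcal S$ and every $i$, the vector $(\lambda-\theta)P^i|_{H_2}$ lies in the span of the $v_j$ that match $s$.*

*Proof* **Test positions.** Fix $D'\subset D$ with $|D'|=d$. For $\nu\in D$, let $\zeta_\nu\in\{1,\lambda\}$ be the slope of $U_\lambda$ at $X^0_\nu$. By G1, for each $\omega\in H_1$ there is $u^\omega$ supported on $D'$ with $\sum_\nu\zeta_\nu u^\omega_\nu\mathbf P_\nu=-\mathbf P_\omega$. Put

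$$x^{\omega,+}=e_\omega+u^\omega,\qquad x^{\omega,-}=-e_\omega-\lambda u^\omega.$$

For small $\varepsilon>0$, each position $X^0+\varepsilon x^{\omega,\sigma}$ meets all floors of $\Sigma$ with equality, and so belongs to $\mathcal A$.

Since $\mathcal A+c=\mathcal Z+\mathcal G$, we can choose $Z^0\in X^0+c+\mathcal G$ and $z^{\omega,\sigma}\in x^{\omega,\sigma}+\mathcal G$ such that $Z^0$ and all $Z^0+\varepsilon z^{\omega,\sigma}$ lie in $\mathcal Z$. By convexity we may decrease $\varepsilon$ until these perturbations preserve the sign of every non-zero entry of $Z^0$. Define

$$O=\{\nu:Z^0_\nu=0\},\qquad J=\{j:F_j(Z^0)=0\},$$

$$w_j^\sigma(\omega)=F_j(Z^0+\varepsilon z^{\omega,\sigma})/\varepsilon\ \ge0\qquad(j\in J).$$

None of these choices depends on a pattern.

Now take $s\in\mathcal S$ and a feasible $\alpha$. Write $q=P_\alpha$ and $y=y(\alpha,s)$. As $y=\zeta q$ on $D$,

$$\langle y,X^0\rangle=0,\qquad\langle y,x^{\omega,+}\rangle=y_\omega-q_\omega,\qquad\langle y,x^{\omega,-}\rangle=\lambda q_\omega-y_\omega. \tag{7}$$

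By (6), $Z^0$ minimizes $\langle y,\cdot\rangle$ over $\mathcal Z$. Let $\beta$ be given by Lemma 1. Then $R_\beta>0$, because $y>0$.

At $Z=Z^0$ all terms of (3) vanish. Thus $\beta$ is supported on $J$. For $\nu\notin O$, the bracket at $\nu$ vanishes whenever $Z_\nu$ has the sign of $Z^0_\nu$. Therefore

$$\langle y,x^{\omega,\sigma}\rangle=\sum_{j\in J}\beta_jw_j^\sigma(\omega)+\sum_{\nu\in O}\big[y_\nu z^{\omega,\sigma}_\nu-R_\beta(\nu)U_\mu(z^{\omega,\sigma}_\nu)\big]. \tag{8}$$

All terms on the right are non-negative. By (7), they all vanish when $\sigma=s_\omega$.

**Kinks.** Call $\nu\in O$ a *kink* if $\mu>1$ and the numbers $z_\nu^{\omega,\sigma}$, for $\omega\in H_1$ and $\sigma=\pm$, take both positive and negative values.

Suppose that $\mu>1$, $\nu\in O$ and $z_\nu^{\omega,\sigma}>0>z_\nu^{\omega',\sigma'}$ with $\omega\ne\omega'$. By Lemma 4, some $s\in\mathcal S$ has $s_\omega=\sigma$ and $s_{\omega'}=\sigma'$. For this $s$, equation (8) forces both $y_\nu=R_\beta(\nu)$ and $y_\nu=\mu R_\beta(\nu)$, which is impossible. At a kink $\nu$, both signs therefore come from one state $\varphi(\nu)$, and $z_\nu^{\omega,\sigma}=0$ for all $\omega\ne\varphi(\nu)$.

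Write $z^{\omega,\sigma}=\sigma e_\omega+h^{\omega,\sigma}$. The vectors $h^{\omega,\sigma}$ lie in $\mathcal V=\mathcal G+\mathbb R^{D'}$, which has dimension at most $k$. Consider the matrix $(h_\nu^{\omega,\sigma})$, with rows indexed by kinks $\nu$ and columns by $(\omega,\sigma)$. Its rank is at most $k$, and row $\nu$ vanishes unless $\omega\in\{\nu,\varphi(\nu)\}$. Choose at most $k$ rows that span all rows, and delete from $H_1$ the at most $2k$ states involved in them. On the remaining set $H_2$,

$$h_\nu^{\omega,\sigma}=0\qquad\text{for every kink }\nu,\ \ \omega\in H_2,\ \ \sigma=\pm. \tag{9}$$

For $\omega\in H_2$, set $\theta_\omega=\mu$ if $\omega$ is a kink and $\theta_\omega=1$ otherwise. Put $h^\omega=\theta_\omega h^{\omega,+}+h^{\omega,-}\in\mathcal V$.

**The rank bound.** If $\nu$ is not a kink, $U_\mu$ is linear on an interval containing $Z^0_\nu$ and all its perturbed values. Let $a_\nu$ be the slope, and put $a_\nu=0$ at kinks. For $j\in J$ and $\omega\in H_2$, equation (9) gives

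$$w_j^\sigma(\omega)=\langle aR^j,h^{\omega,\sigma}\rangle+R^j_\omega\cdot\begin{cases}U_\mu(\sigma)&\text{if }\omega\text{ is a kink},\\ \sigma a_\omega&\text{otherwise.}\end{cases}$$

In both cases the last term cancels in $\theta w_j^++w_j^-$. Thus $v_j(\omega)=\langle aR^j,h^\omega\rangle$.

If $\mu=1$, the brackets in (8) vanish. If $\mu>1$, we add one pair for each $\nu\in O$ that is not a kink. Choose $\tau_\nu=\pm1$ so that

$$w_\nu^\sigma(\omega):=\tau_\nu z_\nu^{\omega,\sigma}\ge0\quad\text{for all }\omega,\sigma.$$

The bracket at $\nu$ in (8) is then $\beta_\nu w_\nu^\sigma(\omega)$, where $\beta_\nu=\tau_\nu y_\nu-R_\beta(\nu)U_\mu(\tau_\nu)\ge0$. Since $\nu$ is not a kink, the contributions of $\pm e_\omega$ cancel again, and $v_\nu(\omega)=\tau_\nu h^\omega_\nu$.

We now have at most $N+n$ pairs, all of which we index by $j$. Each $v_j$ has the form $\omega\mapsto\psi_j(h^\omega)$ for a linear functional $\psi_j$ on $\mathcal V$. This proves the first assertion.

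**The span.** For $\omega\in H_2$, equations (8) and (9) give

$$\langle y,x^{\omega,\sigma}\rangle=\sum_j\beta_jw_j^\sigma(\omega)+1_{\{\omega\text{ is a kink}\}}\big[\sigma y_\omega-R_\beta(\omega)U_\mu(\sigma)\big].$$

Taking $\sigma=s_\omega$ shows that every $j$ with $\beta_j>0$ matches $s$.

Add $\theta_\omega$ times the equation for $\sigma=+$ to the equation for $\sigma=-$. By (7), the left side is $(\theta_\omega-1)y_\omega+(\lambda-\theta_\omega)q_\omega$. The right side is $\sum_j\beta_jv_j(\omega)+(\theta_\omega-1)y_\omega$. Hence

$$(\lambda-\theta)P_\alpha|_{H_2}=\sum_j\beta_jv_j.$$

The vectors $\alpha$ feasible for $s$ span $\mathbb R^d$, and the second assertion follows. □

*Proof of Theorem 3* Apply Proposition 1 to an equivalent system with $N$ measures. Since $\lambda\ne1$ and $\lambda\ne\mu$, no entry of $\lambda-\theta$ is zero. Dividing by this vector does not change supports.

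Fix $s\in\mathcal S$. At most $k$ matching vectors span all the matching vectors. By G2, for every $H'\subset H_2$ with $|H'|>k$, some matching $v_j$ has at least $(d/k)(|H'|-k)$ non-zero entries in $H'$. Apply this repeatedly to the set of states not yet covered, stopping if at most $k$ remain. We have

$$|H_2|-k\ge n-4k-1-10E\ge n-15E.$$

So at most $r$ matching vectors cover at least $\rho(n-15E)$ states, where $\rho=1-(1-d/k)^r$.

If $j$ matches $s$ and $v_j(\omega)\ne0$, exactly one of $w_j^\pm(\omega)$ vanishes, and this determines $s_\omega$. A given covering set of indices therefore serves at most $2^{|H|-\rho(n-15E)}$ patterns of $\mathcal S$. For $1\le r\le n$, Lemma 4 now gives

$$\Big(\frac{e(N+n)}r\Big)^r\ge\sum_{t\le r}\binom{N+n}t\ge2^{\rho(n-15E)-2E}. \tag{10}$$

Take $r=\lceil\delta k/d\rceil$ and put $\eta=rd/k$. Then $\eta\ge\delta$ and $(r-1)d/k<\delta$, so

$$\rho\ge\eta-\binom r2\frac{d^2}{k^2}\ge\eta(1-\delta/2).$$

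Since $E=\delta^2n$ and $\delta\le1/30$, the last exponent in (10) is at least

$$\eta n\,(1-\delta/2-15\delta^2-2\delta)\ge rd\kappa(1-3\delta).$$

Taking $r$-th roots and using $r\ge\delta n/(\kappa d)$, we get

$$N+n\ge\frac{\delta n}{e\kappa d}\,2^{(1-3\delta)d\kappa}.$$

Finally, $\delta\kappa\ge30\log(e\kappa)$ and $1/\delta\le\sqrt\kappa$, so $2^{\delta d\kappa}\ge(e\kappa)^{30d}\ge2e\kappa d/\delta$. Hence $N+n\ge2n\,2^{(1-4\delta)d\kappa}$, which implies the theorem. □

## 7 Approximating the Bernardo–Ledoit prices

Theorem 3 concerns exact equality of prices. For one uniform trial measure, the obstruction survives an error that does not depend on the size of the market.

**Theorem 4** *Fix $\lambda>1$, $\mu\ge1$ with $\mu\ne\lambda$, and $\eta\in(0,1)$. There are $\varepsilon>0$ and $\kappa_0$, depending only on these numbers, with the following property. Suppose that the uniform measure $P$ is a martingale measure and that $\kappa=n/(m+1)\ge\kappa_0$. Let $p$ be the price under $(\lambda;P;0)$. If a proper system with loss aversion $\mu$ and $N$ trial measures has prices $p'$ satisfying*

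$$|p'(C)-p(C)|\le\varepsilon\quad\text{whenever }\|C\|_\infty\le1,$$

*then $N\ge n\,2^{(1-\eta)\kappa}$.*

We use two observations about an optimal vertex $(Q,\beta)$ of program (2) for $\Sigma'$ and a claim $C$. First, the feasible set does not depend on the claim, so

$$\langle Q,h\rangle\le p'(C+h)-p'(C)\qquad\forall h. \tag{11}$$

Second,

$$|\{j:\beta_j>0\}|+|\{\omega:R_\beta(\omega)<Q_\omega<\mu R_\beta(\omega)\}|\le m+1. \tag{12}$$

To see this, vary the variables counted in (12), keeping the other $\beta_j$ at zero and each other $Q_\omega$ at a bound that it attains. If there were more than $m+1$ free variables, the $m+1$ equations would leave a feasible segment through the vertex.

*Proof of Theorem 4* Here $k=m+1$, and $o(\cdot)$ refers to $\kappa\to\infty$. Take $B$ from Lemma 2 and put $W=\Omega\setminus B$. Discard the patterns in which either sign occurs fewer than $n/4$ times. There are at most $2\cdot2^{0.82n}$ of these, so $2^{n-o(n)}$ admissible patterns remain. Fix one, $s$, with sign classes $W_\pm$, and let $y=y(1,s)$. Thus $1\le ny\le\lambda$.

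Suppose that $X$ vanishes on $B$, $sX\ge0$ on $W$, and $\langle y,X\rangle=0$. Then $\langle P,U_\lambda(X)\rangle=0$, so $X\in\mathcal A$. By (6), $X-t\notin\mathcal A$ for $t>0$. Hence $\xi(-X)=0$, and $p(-X)=0$.

Let $X^s$ be the position of this kind that equals $\pm1/(8y(W_\pm))$ on $W_\pm$. Its entries on $W$ have absolute value between $1/(8\lambda)$ and $1/2$. Let $(Q,\beta)$ be an optimal vertex for $\Sigma'$ and $C=-X^s$.

If $h$ vanishes on $B$, $\langle y,h\rangle=0$ and $\|h\|_\infty\le1/(8\lambda)$, then $p(C+h)=p(C)=0$. So (11) gives $\langle Q,h\rangle\le2\varepsilon$. By duality of the $\ell_1$ and $\ell_\infty$ norms, there is $t\in\mathbb R$ with

$$\sum_{\omega\in W}|Q_\omega-ty_\omega|\le16\lambda\varepsilon.$$

Every measure feasible in (2) for $\Sigma$ is at most $\lambda P$. Taking $h=\frac12 1_B$ in (11) therefore gives $Q(B)\le\lambda/\kappa+4\varepsilon$. For small $\varepsilon$ and large $\kappa$, it follows that $ty(W)\ge1/2$, so $t\ge1/(2\lambda)$. Hence

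$$\sum_{\omega\in W}|nQ_\omega/t-ny_\omega|\le32\lambda^2\varepsilon n. \tag{13}$$

The sets $I_+=\{1,1/\mu\}$ and $I_-=\{\lambda,\lambda/\mu\}$ are disjoint. Let $\gamma>0$ be their distance, and put $\tau=1/\kappa+64\lambda^2\varepsilon/\gamma$. By (12) and (13), for all but $\tau n$ states of $W$, the number $nR_\beta(\omega)/t$ is at distance less than $\gamma/2$ from $I_{s_\omega}$.

Up to $\tau n$ errors, $s$ is thus determined by comparing each $nR_\beta(\omega)/t$ with four fixed thresholds. The support of $\beta$ has at most $k$ elements. Once it is given, these comparisons are the signs of at most $4n$ affine functions of $\beta/t$. They have at most $(8e\kappa)^k=2^{o(n)}$ outcomes. With $h_2$ the binary entropy, we obtain

$$\sum_{j\le k}\binom Nj\ge2^{(1-h_2(\tau)-o(1))n}\ge2^{(1-\eta/2)n}$$

for small $\varepsilon$ and large $\kappa$. This forces $N\ge k$, and then $N\ge(k/e)2^{(1-\eta/2)\kappa}$. For large $\kappa$ the last expression is at least $n2^{(1-\eta)\kappa}$. □

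## 8 Examples with and without intermediate trading

The constants in Theorem 3 exclude small trees. There, the elementary vertex count is available for $\mu=1$.

**Proposition 2** *Let $P$ be a strictly positive martingale measure, $\Sigma=(\lambda;P;0)$ and $N=N_1(\Sigma)$. Then*

$$\sum_{j=1}^{m+1}\binom Nj\ge2^{n-m}\Big/\binom nm-2.$$

*Proof* By (2), $p$ is the support function of a polytope of measures. Take the basis of Lemma 2. Each non-constant admissible pattern gives a different measure $Q=y(\alpha,s)$ in this polytope.

This measure is a vertex. Indeed, suppose that $Q$ is the midpoint of two measures with multipliers $\alpha_1,\alpha_2$. A state with sign $+$ gives $\alpha_1+\alpha_2\le2\alpha$, and a state with sign $-$ gives the reverse inequality. Both measures then attain the same bounds as $Q$ off $B$. They are proportional to $Q$, and hence equal to it.

Choose a claim that exposes $Q$. By (11), an optimal vertex of (2) for the equivalent system with $\mu=1$ has this same measure $Q$. Such a vertex is determined by the support of $\beta$, which has at most $m+1$ elements by (12). □

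Pınar (2011, Sect. 8) uses two trees of almost the same size. We compare markets of these two shapes. Each has one strictly positive martingale trial measure, floor zero, and any $\lambda>1$.

The first has one period, one stock and 120 states. Proposition 2 gives $N(N+1)/2\ge2^{119}/120-2$. More than $2^{56}$ Carr–Geman–Madan measures are needed to reproduce all prices.

The second is a regular $(11,2)$-tree, with 121 states. By Theorem 2,

$$11\cdot66\cdot2^{11}=1{,}486{,}848$$

measures suffice, for any $\mu$. The intermediate trading date lowers the requirement by more than ten orders of magnitude.

## 9 Conclusions and future research

On a regular tree, a proper gain–loss system with strictly positive trial measures can be reproduced at every loss aversion. Prices alone therefore do not identify $\lambda$. What the original value of $\lambda$ provides is a short description. Under the hypotheses of Theorem 1, $d$ measures suffice at that value, while $b^T2^{(1+o(1))db}$ are necessary and sufficient at every other value, as $b\to\infty$.

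Two questions remain open. For one period and $d=1$, Theorems 2 and 3 leave the exponent between about $b/2$ and $b$. For $d>1$, we do not know whether the factor $d$ in the exponent survives a fixed pricing error.

## Appendix

We use linear programming duality, Farkas' lemma and Carathéodory's theorem (Schrijver 1986), together with the following standard facts.

1. A linear program in standard form, with full row rank and a finite optimum, has a set of basic columns that is both primal and dual feasible (Schrijver 1986).
2. For $1\le k\le n$, we have $\sum_{j\le k}\binom nj\le(en/k)^k$. For $0<\tau\le1/2$, we have $\sum_{j\le\tau n}\binom nj\le2^{h_2(\tau)n}$.
3. A list of $M$ affine functions on $\mathbb R^k$ has at most $\sum_{j\le k}\binom Mj$ sign vectors without zeros (Matoušek 2002, Sect. 6.1). Applying this within each intersection of zero sets gives at most $\sum_{j\le k}2^j\binom Mj$ sign vectors in all.
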